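# A short proof of finite termination for the hybrid discretization algorithm for semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Djelassi and Mitsos (J Glob Optim 68(2):227–253, 2017) introduced a hybrid discretization algorithm for nonconvex semi-infinite programs. Their main theorem states that it stops after finitely many steps at a feasible, $\varepsilon$-optimal point. The hypotheses are compact host sets, continuous functions, one near-optimal Slater point, and approximate global solution of the subproblems with compatible tolerances. A short proof under the same hypotheses is given. As in the original proof, the algorithm is understood to bisect the current bounds and to stop once bisection has made their gap small enough. The four lemmata of the original proof are replaced by one elementary observation, which is applied twice. The key is that the algorithm itself drives its lower-level tolerance to zero on any infinite run. This fact also closes a gap in the original argument.

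**Keywords** SIP · Nonconvex · Adaptive discretization · Finite termination · Global optimization

## 1 Introduction

A semi-infinite program (SIP) imposes on finitely many variables one constraint for each element of an infinite parameter set. This note concerns the problem

$$
f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0,\quad\forall y\in\mathcal Y, \tag{SIP}
$$

where $\mathcal X\subseteq\mathbb R^{n_x}$, $\mathcal Y\subseteq\mathbb R^{n_y}$, and neither the sets nor the functions need be convex. Checking the feasibility of a single point $\bar x$ already requires the global maximization of $g(\bar x,\cdot)$. Numerical solvers handle this lower-level program only up to a tolerance.

Blankenship and Falk [1] obtained lower bounds on $f^*$ by enforcing the constraint on a finite subset of $\mathcal Y$, which they enlarged by lower-level solutions. Mitsos [6] obtained feasible points by also restricting the right-hand side of the discretized constraints. Tsoukalas and Rustem [8] combined discretization with bisection on the objective value. Djelassi and Mitsos [3] merged the last two methods. Their main result [3, Theorem 2] is the finite termination of this hybrid with inexact subproblem solutions. It is derived from four lemmata that treat the lower and upper bounding procedures separately.

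Harwood et al. [4] later showed that the lower bounds of [6] can converge to the wrong value if the lower-level solver merely returns some violated constraint. They restored convergence by requiring a relative accuracy, which the hybrid algorithm does not impose. Schmid and Poursanidis [7] analyzed restricted and unrestricted discretizations together, for convex problems and lower-level tolerances prescribed to tend to zero. Related convergence analyses are due to Djelassi [2] and, for unbounded variables, to Jungen et al. [5].

Here, the main theorem of [3] is proven from one lemma in three short steps. An infinite run would reduce the restriction, and hence the lower-level tolerance, to zero. The lower bounding iterates would then accumulate at a feasible point, which forces the stopping test to succeed. The argument needs no uniform continuity estimates, no count of tolerance refinements, and no distinction between finite and asymptotic convergence of the lower bounds.

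The lemma is a variant of the classical accumulation point argument behind [1]. Its use for both bounding problems is close to [7, Lemma 3.4 and Corollary 3.6]. The use of the Slater point comes from [6], and the bisection argument from [3, 8]. The contribution is the arrangement of the proof, in which vanishing tolerances are deduced and inconclusive lower-level solutions need no separate analysis. The comparisons in this note are with [3], [7], and the preprint of [4]. The full texts of [2, 5] and the journal version of [4] were not consulted.

Section 2 fixes the setting. Section 3 states the algorithm and proves the theorem. Section 4 treats the other algorithm of [3] and shows why its lower bounding lemma cannot be used as stated. Section 5 concludes, and the Appendix justifies the reading of [3] adopted here.

## 2 Definitions and assumptions

The setting is that of [3].

### 2.1 Definitions

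**Definition 1** (*Approximate solution*) Let a feasible minimization problem have objective $\varphi$ and optimal value $\varphi^*$. Solving it with tolerance $\varepsilon>0$ means producing a feasible point $\bar z$ and a number $\varphi^-$ with
$$\varphi(\bar z)-\varepsilon\le\varphi^-\le\varphi^*.$$
For maximization, the output is a feasible point $\bar z$ and a number $\varphi^+$ with $\varphi^*\le\varphi^+\le\varphi(\bar z)+\varepsilon$.

**Definition 2** (*SIP-feasibility and $\varepsilon$-optimality*) A point $x\in\mathcal X$ is SIP-feasible if $g(x,y)\le0$ for all $y\in\mathcal Y$. It is $\varepsilon$-optimal if, in addition, $f(x)\le f^*+\varepsilon$.

### 2.2 Assumptions

**Assumption 1** (*Host sets*) Both $\mathcal X$ and $\mathcal Y$ are compact.

**Assumption 2** (*Functions*) Both $f:\mathcal X\to\mathbb R$ and $g:\mathcal X\times\mathcal Y\to\mathbb R$ are continuous.

**Assumption 3** (*Slater point*) For some $\tilde\varepsilon^f>0$, there is a point $x^S\in\mathcal X$ with $f(x^S)\le f^*+\tilde\varepsilon^f$ and $g(x^S,y)<0$ for all $y\in\mathcal Y$.

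**Assumption 4** (*Subproblem solver*) Infeasible subproblems are recognized as such. Feasible ones are solved in the sense of Definition 1 with any requested positive tolerance.

By Assumptions 1–3, the number $\sigma=-\max_{y\in\mathcal Y}g(x^S,y)$ is positive.

## 3 Hybrid algorithm

The subproblems and their immediate properties are collected in Sect. 3.1. The algorithm follows in Sect. 3.2 and the proof in Sect. 3.3.

### 3.1 Review of subproblems in [3]

The algorithm maintains one finite discretization $\mathcal Y^D\subset\mathcal Y$. The lower bounding problem

$$
\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x,y)\le0,\quad\forall y\in\mathcal Y^D \tag{LBD}
$$

is solved with tolerance $\varepsilon^{LBD}$. It relaxes (SIP), so it is feasible and its output $(\bar x,f^-)$ satisfies

$$
f(\bar x)-\varepsilon^{LBD}\le f^-\le f^*. \tag{1}
$$

For a restriction parameter $\varepsilon^g>0$, the upper bounding problem

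$$
\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x,y)\le-\varepsilon^g,\quad\forall y\in\mathcal Y^D \tag{UBD}
$$

is solved with tolerance $\varepsilon^{UBD}$. If $\varepsilon^g\le\sigma$, then $x^S$ satisfies its constraints for every discretization. Hence

$$
\varepsilon^g\le\sigma\quad\Longrightarrow\quad\text{(UBD) is feasible and } f(\bar x)\le f^*+\tilde\varepsilon^f+\varepsilon^{UBD}. \tag{2}
$$

At a point $\bar x\in\mathcal X$, the lower-level program

$$
\max_{y\in\mathcal Y}g(\bar x,y) \tag{LLP}
$$

is solved with the current tolerance $\varepsilon^{LLP}$. Its output $(\bar y,g^+)$ satisfies

$$
g(\bar x,y)\le g^+\le g(\bar x,\bar y)+\varepsilon^{LLP},\quad\forall y\in\mathcal Y. \tag{3}
$$

Finally, for a target value $f^{RES}$, the oracle problem

$$
\max_{x\in\mathcal X,\ \eta\in\mathbb R}\eta\quad\text{s.t.}\quad f(x)\le f^{RES},\qquad g(x,y)\le-\eta,\quad\forall y\in\mathcal Y^D \tag{RES}
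$$

is solved with tolerance $\varepsilon^{RES}$. The output is a feasible pair $(\bar x,\bar\eta)$ and an upper bound $\eta^+$ on the optimal value, with $\eta^+=-\infty$ if the problem is infeasible. An SIP-feasible point $x$ with $f(x)\le f^{RES}$ would give the feasible pair $(x,0)$. Therefore

$$
\eta^+<0\quad\Longrightarrow\quad f^{RES}\le f^*. \tag{4}
$$

### 3.2 Algorithm statement

Steps L, U, and R correspond to Lines 2–11, 12–26, and 27–42 of [3, Algorithm 2]. The *gap* is $UBD-LBD$. To *test* means to stop and return $x^*$ if the gap is at most $\varepsilon^f$.

**Algorithm 1** (*Hybrid algorithm of [3]*) The inputs are fixed tolerances $\varepsilon^f,\varepsilon^{LBD},\varepsilon^{UBD},\varepsilon^{RES}>0$, factors $r^g,r^{LLP}>1$, an integer $l_{\max}\ge0$, initial values $\varepsilon^g,\varepsilon^{LLP}>0$, and an initial finite set $\mathcal Y^D$. Start at Step L with $LBD=-\infty$ and $UBD=\infty$.

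**Step L.** Solve (LBD), set $LBD\leftarrow f^-$, and solve (LLP) at $\bar x$.

- **L1.** If $g^+\le0$, set $UBD\leftarrow f(\bar x)$ and $x^*\leftarrow\bar x$, and stop.
- **L2.** If $g(\bar x,\bar y)>0$, add $\bar y$ to $\mathcal Y^D$ and go to Step U.
- **L3.** Otherwise, set $\varepsilon^{LLP}\leftarrow(g^+-g(\bar x,\bar y))/r^{LLP}$ and go to Step U.

**Step U.** Solve (UBD).

- **U1.** If it is infeasible, set $\varepsilon^g\leftarrow\varepsilon^g/r^g$ and repeat Step U.

Otherwise, if $\varepsilon^{LLP}\ge\varepsilon^g$, set $\varepsilon^{LLP}\leftarrow\varepsilon^g/r^{LLP}$. Then solve (LLP) at $\bar x$.

- **U2.** If $g^+>0$, add $\bar y$ to $\mathcal Y^D$ and repeat Step U.
- **U3.** If $g^+\le0$, set $(UBD,x^*)\leftarrow(f(\bar x),\bar x)$ provided that this lowers $UBD$. Then set $\varepsilon^g\leftarrow\varepsilon^g/r^g$, test, set $l\leftarrow0$, and go to Step R.

**Step R.** Solve (RES) with $f^{RES}=\frac12(LBD+UBD)$. If $\bar\eta>0$, solve (LLP) at $\bar x$.

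- **R1.** If $\eta^+<0$, set $LBD\leftarrow f^{RES}$, test, and repeat Step R.
- **R2.** If $\bar\eta>0$ and $g^+\le0$, set $\varepsilon^g\leftarrow\min\{\varepsilon^g,\eta^+/r^g\}$ and $(UBD,x^*)\leftarrow(f(\bar x),\bar x)$, and go to Step U.
- **R3.** If $\bar\eta>0$, $g(\bar x,\bar y)>0$, and $l\le l_{\max}$, add $\bar y$ to $\mathcal Y^D$, increase $l$ by one, and repeat Step R.
- **R4.** Otherwise, go to Step L.

*Remark 1* Two conventions that are used in the proof of [3, Theorem 2], but not fully displayed in its listing, are written out above. The target $f^{RES}$ is always the midpoint of the current bounds, and the gap is also tested in R1 (cf. [3, Remark 7]). Furthermore, the conclusion of that theorem is $\varepsilon^f$-optimality, as in its proof and in [3, Sect. 7]. The $\tilde\varepsilon^f$ in its printed conclusion is a misprint. The Appendix shows that the theorem is false if any of these three readings is dropped.

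### 3.3 Finite termination

The following lemma is applied once to Step U and once to Step L. The second term of the minimum covers points $y^k$ that enter the discretization, and the first covers those that do not.

**Lemma 1** *Let Assumptions 1 and 2 hold. Let $c\in\mathbb R$, and let $(x^k,y^k)_{k\ge1}$ be a sequence in $\mathcal X\times\mathcal Y$ with*
$$\min\{g(x^k,y^k),\,g(x^j,y^k)\}\le c,\quad\forall j>k.$$
*Then some subsequence converges to a point $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$ with $g(\hat x,\hat y)\le c$.*

*Proof* Choose a convergent subsequence, and let $k<j$ be consecutive indices of it. Both terms of the minimum tend to $g(\hat x,\hat y)$. □

**Theorem 1** ([3, Theorem 2]) *Suppose that Assumptions 1–4 hold and that*
$$\varepsilon^f>\tilde\varepsilon^f+\varepsilon^{LBD}+\varepsilon^{UBD}. \tag{5}$$
*Then Algorithm 1 stops after finitely many steps, and the returned point $x^*$ is $\varepsilon^f$-optimal.*

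*Proof* By (1) and (4), $LBD\le f^*$ throughout. Once $x^*$ is assigned, it is SIP-feasible by (3), and $UBD=f(x^*)$. The algorithm stops only with a gap of at most $\varepsilon^f$; in L1 this follows from (1) and (5). Thus any returned point is $\varepsilon^f$-optimal.

The parameters $\varepsilon^g$ and $\varepsilon^{LLP}$ stay positive and never increase, since $0<g^+-g(\bar x,\bar y)\le\varepsilon^{LLP}$ in L3 and $\eta^+\ge\bar\eta>0$ in R2. Suppose now that the algorithm runs forever.

*(a) Whenever Step U is entered, U3 is eventually reached.* By (2), U1 occurs only finitely often. If the claim fails, then from some point on only U2 occurs, with constant parameters $\varepsilon^{LLP}<\varepsilon^g$. Let $(x^k,y^k)$ be the pairs $(\bar x,\bar y)$ computed from then on. Each $y^k$ enters $\mathcal Y^D$, so Lemma 1 applies with $c=-\varepsilon^g$. But $g^+>0$ and (3) give $g(x^k,y^k)>-\varepsilon^{LLP}$. In the limit,
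$$-\varepsilon^{LLP}\le g(\hat x,\hat y)\le-\varepsilon^g,$$
a contradiction.

*(b) Step L is executed infinitely often.* Otherwise, consider the run after its last execution. From the next U3 on, the gap is finite and never increases. By (a), Step R is executed infinitely often. Since R4 no longer occurs and R3 occurs at most $l_{\max}+1$ times in a row, R1 or R2 occurs infinitely often. Each occurrence reduces the gap to at most half its value. Each is also followed by a test, either at once or at the next U3. One of these tests succeeds, a contradiction.

*(c) Some test succeeds.* Let $(x^k,y^k)$ now be the pair computed in the $k$th execution of Step L, and let $\varepsilon_k$ be the lower-level tolerance used for it. By (a) and (b), U3 occurs infinitely often. Each time, it is entered with $\varepsilon^{LLP}<\varepsilon^g$ and divides $\varepsilon^g$ by $r^g$. Hence $\varepsilon^g\to0$ and $\varepsilon_k\to0$.

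Lemma 1 applies with $c=0$, because $y^k$ enters $\mathcal Y^D$ in L2 and $g(x^k,y^k)\le0$ in L3. By (3),
$$g(x^k,y)\le g(x^k,y^k)+\varepsilon_k,\quad\forall y\in\mathcal Y.$$
Along the subsequence from the lemma, this gives $g(\hat x,y)\le g(\hat x,\hat y)\le0$ for all $y\in\mathcal Y$. So $\hat x$ is SIP-feasible and $f(\hat x)\ge f^*$.

The first test after the $k$th execution of Step L takes place in U3, before $LBD$ changes again. This test fails. For all large $k$ we have $\varepsilon^g\le\sigma$, so (1) and (2) yield
$$\varepsilon^f<UBD-LBD\le\bigl(f^*+\tilde\varepsilon^f+\varepsilon^{UBD}\bigr)-\bigl(f(x^k)-\varepsilon^{LBD}\bigr).$$
Along the same subsequence $f(x^k)\to f(\hat x)\ge f^*$. Therefore $\varepsilon^f\le\tilde\varepsilon^f+\varepsilon^{LBD}+\varepsilon^{UBD}$, contrary to (5). □

*Remark 2* Step L may overwrite a better lower bound found in R1, so the gap need not decrease over the whole run. The proof allows for this, since monotonicity of the gap is used only in (b), where Step L no longer occurs.

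## 4 Generalizations

Only the compactness of the host sets was used, so Theorem 1 also holds when they are compact metric spaces.

The proof carries over to the revised algorithm of Mitsos [3, Algorithm 1] after one modification. That algorithm has no Step R. Each iteration executes Step L once, executes Step U once without repetition, and then tests. The two steps keep separate discretizations and separate lower-level tolerances, so a small $\varepsilon^g$ no longer forces a small tolerance in Step L. A rescaling of the counterexample of Harwood et al. [4, Sect. 3.1] shows that this matters.

*Example 1* Let $\tau>0$ be the initial lower-level tolerance of Step L, and take
$$\mathcal X=\mathcal Y=[-1,1],\qquad f(x)=-x,\qquad g(x,y)=\tfrac\tau2(2x-y).$$
The feasible set is $[-1,-\frac12]$, so $f^*=\frac12$, and Assumption 3 holds for every $\tilde\varepsilon^f>0$. Start with an empty discretization and solve (LBD) exactly. For $0<\bar x\le1$, the output $\bar y=\bar x$, $g^+=\frac\tau2(2\bar x+1)$ satisfies (3) with tolerance $\tau$, and $g(\bar x,\bar y)>0$. With these outputs L2 always occurs, the tolerance is never reduced, and the iterates are $1,\frac12,\frac14,\dots$. Thus $LBD<0$ and $UBD\ge\frac12$ throughout, and no test with $\varepsilon^f\le\frac12$ succeeds.

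Consequently, Lemma 2 and Theorem 1 of [3] fail for some solvers admitted by Assumption 4. The original proof for the hybrid algorithm invokes that lemma, whereas part (c) above uses the shared tolerance. Coupling the tolerance of Step L to $\varepsilon^g$ repairs the revised algorithm as well.

**Proposition 1** *Modify [3, Algorithm 1] so that each iteration first replaces the lower-level tolerance of Step L by the minimum of that tolerance and $\varepsilon^g$. Under Assumptions 1–4 and (5), the modified algorithm stops after finitely many steps with an $\varepsilon^f$-optimal point.*

*Proof* A returned point is $\varepsilon^f$-optimal as before. On an infinite run, the argument in (a) shows that U3 occurs infinitely often. Hence $\varepsilon^g\to0$, and by the modification the tolerance of Step L tends to zero. The last two paragraphs of (c), applied to the iterations in which U3 occurs, contradict (5). □

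## 5 Conclusions

Under the original hypotheses and the conventions of Remark 1, finite termination of the hybrid algorithm follows from two applications of one compactness lemma and the halving of the gap in Step R. The lower-level tolerance shared by the two bounding steps is what makes the lower bounds accurate enough. Example 1 shows that a variant with separate tolerances needs a safeguard, such as the one in Proposition 1.

## Appendix: The reading of [3]

The observations below are not needed for the argument in Sect. 3.3. The first three justify Remark 1, and the last confirms that (RES) is never unbounded.

Take $\mathcal X=\{0,1\}$, $\mathcal Y=[0,1]$, $f(x)=x$, and $g(x,y)=1-2x$. Then $f^*=1$, and $x^S=1$ satisfies Assumption 3 for every $\tilde\varepsilon^f>0$. Let $\varepsilon^f<1$, start with $\mathcal Y^D=\emptyset$ and $\varepsilon^g\le1$, and solve all subproblems exactly. Step R is first reached with $LBD=0$ and $UBD=1$.

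*The test in R1.* For a target in $(0,1)$, only $x=0$ is admissible in (RES), and $\eta^+=-1$. Without the test, R1 repeats forever although the gap tends to zero.

*The midpoint rule.* Suppose that $f^{RES}$ starts at $\infty$ and is reset only in R1. Then (RES) always returns $\bar x=1$ and $\bar\eta=1$. Cases R2 and U3 alternate forever with gap $1$.

*The accuracy in the conclusion.* Take instead $\mathcal X=[0,1]$, $f(x)=x$, $g\equiv-1$, and $\tilde\varepsilon^f<\varepsilon^{LBD}\le1$. The solver may return $\bar x=\varepsilon^{LBD}$, $f^-=0$, and $g^+=-1$. The algorithm then stops in L1 at a point that is not $\tilde\varepsilon^f$-optimal.

*Boundedness of (RES).* The problem can be unbounded only if $\mathcal Y^D=\emptyset$. If $\mathcal Y^D$ is still empty at the first U3, both bounding problems have minimized $f$ over all of $\mathcal X$. The gap is then at most $\varepsilon^{LBD}+\varepsilon^{UBD}$, so by (5) the algorithm stops before reaching Step R.
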